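# A short proof of the convergence theorem for a family of scaled conjugate gradient methods under a modified weak-Wolfe-Powell line search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bojari and Eslahchi proved that the gradients of their scaled three-term conjugate gradient methods tend to zero under a modified weak Wolfe-Powell line search, for smooth functions with a bounded level set and a Lipschitz gradient. In this paper, their theorem is proved in a few lines, without the Lipschitz assumption, Zoutendijk's lemma or any bound on the directions. Every accepted step lowers the objective by a fixed amount, so only finitely many steps are possible. This also shows that the theorem is degenerate, and an example shows that an acceptable step need not exist. A second short proof, which uses the Lipschitz assumption but not the fixed decrease, is therefore given. It also covers uniformly convex functions and a restarted method whose steps always exist.

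*2020 Mathematics Subject Classification.* 90C30, 90C06, 90C26.

*Keywords.* Nonconvex optimization, Conjugate gradient method, Global convergence, Weak Wolfe-Powell line search technique.

## 1. Introduction

Consider the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

where $f$ is continuously differentiable with gradient $g$, and $f_*:=\inf f>-\infty$. A conjugate gradient (CG) method for (1) computes $x_{k+1}=x_k+s_k$, where $s_k=\alpha_kd_k$ and $\alpha_k>0$. We write $f_k=f(x_k)$, $g_k=g(x_k)$ and $y_k=g_{k+1}-g_k$.

In [3], Bojari and Eslahchi introduced the family *STTCGF*, in which $d_0=-g_0$ and

$$d_{k+1}=-\tau_1g_{k+1}+\frac{\tau_1g_{k+1}^Ty_k-\tau_2c_k\|y_k\|^2-\tau_3g_{k+1}^Ts_k}{d_k^Ty_k}\,d_k-\tau_1c_ky_k. \tag{2}$$

Here $c_k=g_{k+1}^Ts_k/s_k^Ty_k$, $0<\tau_1\le1$ and $\tau_2,\tau_3\ge0$. The step length is commonly chosen by the weak Wolfe-Powell (WWP) conditions

$$f_{k+1}\le f_k+\sigma_1g_k^Ts_k, \tag{3a}$$

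$$g_{k+1}^Ts_k\ge\sigma_2g_k^Ts_k, \tag{3b}$$

where $0<\sigma_1<1/2$ and $\sigma_1<\sigma_2<1$. For nonconvex functions, the authors of [3] proposed the stronger M-WWP conditions

$$f_{k+1}\le f_k+\sigma_1g_k^Ts_k-\delta e^{-\|s_k\|^2/2}, \tag{4a}$$

$$g_{k+1}^Ts_k\ge\sigma_2g_k^Ts_k+\delta\|s_k\|^2e^{-\|s_k\|^2/2}, \tag{4b}$$

where $0<\delta<1$. These are (20)–(21) of [3], with the second inequality multiplied by $\alpha_k$.

The main theorem of that paper [3, Theorem 4.3] states that, for a bounded level set and a Lipschitz gradient (Assumption 3.1 below), every sequence generated by (2) and (4) satisfies $\lim_{k\to\infty}\|g_k\|=0$. Its proof is the only one we know. It combines sufficient descent, a Zoutendijk condition for M-WWP, the curvature inequality

$$s_k^Ty_k\ge\mu\|s_k\|^2\qquad(\mu>0), \tag{5}$$

a bound on the gradients, and a term-by-term estimate of $\|d_{k+1}\|$.

Several of our tools are known. Writing a CG direction as a matrix times the gradient goes back to Perry [7]; see [2] for recent work. Andrei [1] used the matrix of Section 2 in the case $\tau_1=\tau_2=\tau_3=1$, and the cancellation that gives descent is the device of Zhang, Zhou and Li [8]. The step length bound of Section 3 is the classical one behind [6, Theorem 3.2]. Our restart test is modelled on the cautious update of Li and Fukushima [5], and restarted CG methods with complexity bounds are studied in [4]. We have not found the argument of Theorem 4.1 applied to (4) elsewhere.

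The contributions of this paper are the following:

- Proving the main theorem of [3] from the descent property and (4a), with only the level set assumed bounded. The whole proof consists of Proposition 2.1 and Theorem 4.1.
- Showing that this theorem is degenerate, since (4) allows no infinite run, and that the claim in [3, Theorem 4.1] that an M-WWP step always exists is false.
- Giving a second proof, under Assumption 3.1, that does not rely on this degeneracy and remains valid when (4a) is weakened to (3a).

Section 2 contains the one property of (2) that we need. Section 3 treats the WWP line search. Section 4 contains the two proofs of the main theorem and the counterexample.

## 2. The family of three-term CG methods and its properties

**Proposition 2.1.** *Suppose that $g_k^Td_k<0$ and (3b) holds. Then $s_k^Ty_k>0$, and the direction (2) is $d_{k+1}=-H_kg_{k+1}$, where*

$$H_k=\tau_1I+\tau_1(vu^T-uv^T)+(\tau_2\|v\|^2+\tau_3)uu^T,\qquad u=\frac{s_k}{\sqrt{s_k^Ty_k}},\quad v=\frac{y_k}{\sqrt{s_k^Ty_k}}. \tag{6}$$

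*In particular,*

$$g_{k+1}^Td_{k+1}\le-\tau_1\|g_{k+1}\|^2. \tag{7}$$

*Proof.* By (3b), $s_k^Ty_k\ge(\sigma_2-1)g_k^Ts_k>0$. Substituting $d_k/d_k^Ty_k=s_k/s_k^Ty_k$ in (2) gives (6). The second term of $H_k$ is skew-symmetric and the third is positive semidefinite, so (7) follows. □

**Algorithm 2.2** (*STTCGF*). Choose $x_0$ and set $d_0=-g_0$. For $k=0,1,\dots$:

1. If $g_k=0$, stop.
2. Find $\alpha_k>0$ by the line search and set $x_{k+1}=x_k+\alpha_kd_k$.
3. Compute $d_{k+1}$ by (2).

**Remark 2.3.** Since the results concern limits, we take the stopping tolerance to be zero; a positive tolerance only truncates the run. A run that stops at a stationary point is continued as a constant sequence. Speaking of a *generated sequence* presupposes that the line search returns a step whenever it is called.

## 3. Global convergence analysis under WWP line search technique

This section is not needed for Theorem 4.1, apart from the following assumption, which is that of [3].

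**Assumption 3.1.**

*i) The level set $\Omega=\{x: f(x)<f(x_0)\}$ is bounded.*

*ii) The gradient $g$ is Lipschitz continuous, with constant $L>0$, on a neighborhood of $\Omega$.*

Under part (i), we let $B$ denote the diameter of $\Omega\cup\{x_0\}$. If $g_0\neq0$, then $x_0\in\overline\Omega$, so by continuity the Lipschitz inequality of part (ii) holds on $\Omega\cup\{x_0\}$.

**Theorem 3.2.** *Let Assumption 3.1(ii) hold and fix $\mu>0$. Suppose that $d_0=-g_0$, that every step satisfies (3), and that for each $k$ either $d_{k+1}=-g_{k+1}$, or (5) holds and $d_{k+1}$ is given by (2). Then $\sum_k\|g_k\|^2<\infty$. In particular, $\lim_{k\to\infty}\|g_k\|=0$.*

*Proof.* By Proposition 2.1 and induction, $g_k^Td_k\le-\tau_1\|g_k\|^2$ for all $k$. So (3a) keeps the iterates in $\Omega\cup\{x_0\}$, and $\|y_k\|\le L\|s_k\|$.

When (5) holds, the vectors in (6) satisfy $\|u\|^2\le1/\mu$ and $\|v\|^2\le L^2/\mu$. Hence $\|H_k\|\le K$ for a constant $K\ge1$ independent of $k$, and so $\|d_k\|\le K\|g_k\|$ for all $k$. Now (3b) gives

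$$(1-\sigma_2)\tau_1\alpha_k\|g_k\|^2\le s_k^Ty_k\le L\|s_k\|^2\le LK^2\alpha_k^2\|g_k\|^2 .$$

Thus $\alpha_k\ge a:=(1-\sigma_2)\tau_1/(LK^2)$ at every step. By (3a), $f_k-f_{k+1}\ge\sigma_1\tau_1a\|g_k\|^2$, and the left-hand sides sum to at most $f_0-f_*$. □

**Remark 3.3.** A uniformly convex function satisfies (5) for every step, with a fixed $\mu$. Therefore Theorem 3.2 contains [3, Theorem 3.4].

## 4. The modified WWP line search technique

We now prove the main theorem.

**Theorem 4.1.** *Let Assumption 3.1(i) hold. Under the M-WWP line search (4), Algorithm 2.2 takes at most $\delta^{-1}e^{B^2/2}(f_0-f_*)$ steps. Consequently, every generated sequence reaches a stationary point after finitely many steps, and*

$$\lim_{k\to\infty}\|g_k\|=0.$$

*Proof.* Since (4b) implies (3b), Proposition 2.1 and induction give $g_k^Ts_k<0$ at every step. By (4a), $f$ decreases, so the iterates lie in $\Omega\cup\{x_0\}$ and $\|s_k\|\le B$. Applying (4a) again,

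$$f_k-f_{k+1}\ge\delta e^{-B^2/2}.$$

The total decrease is at most $f_0-f_*$, which gives the bound on the number of steps. A run whose line searches all succeed can end only at $g_k=0$. □

This proves [3, Theorem 4.3] for all its parameter values and under fewer assumptions. It also shows that, if that theorem is read as a statement about runs with infinitely many steps, there are no such runs. A run that does not land exactly on a stationary point must reach an iterate at which no step satisfies (4).

The next result gives a second proof of [3, Theorem 4.3], because (4a) implies (3a). It makes no use of the fixed decrease. Like the proof in [3], it passes through (5), but it needs neither Zoutendijk's lemma nor a bound on the gradients.

**Theorem 4.2.** *Let Assumption 3.1 hold. If the steps of Algorithm 2.2 satisfy (3a) and (4b), then every generated sequence satisfies $\sum_k\|g_k\|^2<\infty$, and hence $\lim_{k\to\infty}\|g_k\|=0$.*

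*Proof.* Proposition 2.1 and induction give $g_k^Ts_k<0$, so $\|s_k\|\le B$ by (3a). Then (4b) gives

$$s_k^Ty_k\ge(\sigma_2-1)g_k^Ts_k+\delta\|s_k\|^2e^{-\|s_k\|^2/2}\ge\delta e^{-B^2/2}\|s_k\|^2 .$$

Apply Theorem 3.2 with $\mu=\delta e^{-B^2/2}$. □

Infinite runs do occur in Theorem 4.2. For instance, $x_k=2^{-k}$ is one for $f(x)=x^2/2$ and $(\sigma_1,\sigma_2,\delta)=(1/4,3/4,1/2)$.

Neither theorem asserts that an acceptable step exists. The following example shows that no such assertion is possible.

**Example 4.3.** Take any admissible parameters, $f(x)=\delta x^2/16$ on $\mathbb R$, and $x_0=1$. Assumption 3.1 holds. Any step that lowers $f$ has $0<|s_0|<2$, so $e^{-s_0^2/2}>e^{-2}>1/8$. Hence

$$f_0-f_1\le\frac{\delta}{16}<\delta e^{-s_0^2/2},\qquad s_0y_0=\frac{\delta}{8}s_0^2<\delta s_0^2e^{-s_0^2/2}.$$

Since $g_0s_0<0$, the first inequality rules out (4a) and the second rules out (4b).

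This contradicts [3, Theorem 4.1]. The proof given there treats

$$\varphi_k(\alpha)=f(x_k+\alpha d_k)-f_k-\sigma_1\alpha g_k^Td_k+\delta e^{-\alpha^2\|d_k\|^2/2}\qquad(\alpha>0),$$

with $\varphi_k(0)=0$, as differentiable from the right at $0$. In fact $\varphi_k(\alpha)\to\delta$ as $\alpha\downarrow0$.

We close with two remarks on repairing the method.

**Remark 4.4.** One could remove this jump by adding $\delta$ to the right-hand side of (4a), but then the convergence theorem becomes false. For the function of Example 4.3, the cycle $x_k=2(-1)^k$ has $s_k^2=16$, $g_ks_k=-\delta$ and $g_{k+1}s_k=\delta$. The two conditions become $0\le-\sigma_1+1-e^{-8}$ and $1\ge-\sigma_2+16e^{-8}$, and both hold. In one dimension, (7) makes each $s_k$ a positive multiple of $d_k$. So this cycle is a run of the algorithm, with $|g_k|=\delta/4$ for all $k$.

**Remark 4.5.** A repair that works is to fix $\mu>0$, use the ordinary WWP conditions, and set $d_{k+1}=-g_{k+1}$ whenever (5) fails. A WWP step exists along every descent direction of a continuously differentiable function that is bounded below [6, Lemma 3.1], so this method never breaks down. Under Assumption 3.1(ii), Theorem 3.2 gives $\|g_k\|\to0$ for it, without convexity.

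## 5. Conclusion

The results of this paper can be summarized as follows.

- For a bounded level set, the convergence theorem of [3] follows from descent and the fixed decrease imposed by (4a).
- The M-WWP line search then allows only finitely many steps, and it may allow none.
- If the gradient is also Lipschitz, the matrix form (6) gives a second short proof. It remains valid without the exponential term in (4a), and it applies to a restarted method whose steps always exist.
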